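# The exact rates of the CQ and modified Mann algorithms from any prescribed starting point for random polyhedral split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic rate of an individual run of the CQ algorithm, and of the modified Mann algorithm, for split feasibility problems with polyhedral constraints, a unique solution and a random operator. The starting point is prescribed arbitrarily. The constant step sizes lie in an explicit range, which contains the published range of the modified Mann algorithm. If the operator has a rotation-invariant density, then, apart from runs that reveal the solution in finitely many steps, the law of the rate is at most twice the law of an eigenvalue of a linear problem. The dimensions of that problem are drawn from conic intrinsic volumes, and the constant 2 is optimal. For Gaussian operators this gives explicit rates. In noiseless sparse recovery with the exact $\ell_1$ radius, the CQ algorithm has rate $1-\gamma(\sqrt m-\sqrt\delta+O(1))^2$ above the phase transition $m\approx\delta$. In the proportional limit, the modified Mann algorithm is strictly slower at the same step size.

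*Keywords:* split feasibility problem, CQ algorithm, Mann algorithm, rate of convergence, compressed sensing

*2020 MSC:* 47J25, 65K10, 60B20, 52A22.

## 1. Introduction

Given closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times N}$, the Split Feasibility Problem (SFP) of Censor and Elfving [6] asks for
$$x\in C\quad\text{such that}\quad Ax\in Q. \tag{1}$$
The standard method is Byrne's CQ algorithm [5],
$$x_{n+1}=P_C\big(x_n-\gamma A^T(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.$$
Charoensawan and Suparatulatorn [7] introduced a modified Mann algorithm for a general split problem of demicontractive operators. For the SFP, with constant parameters, it takes the following form.

**Algorithm 1.1:** Choose $x_0\in\mathbb R^N$ and compute
$$x_{n+1}=(1-\alpha)x_n+\alpha\big[P_Cx_n-\tau A^T(I-P_Q)Ax_n\big],\qquad n\ge0.$$

They proved convergence for $0<\alpha<1/2$ and $0<\alpha\tau\|A\|^2<1/2$, and tested both methods on sparse recovery with a Gaussian matrix. The iteration counts rose steeply with the number of nonzero entries, and Algorithm 1.1 needed about half as many iterations as the CQ algorithm. A convergence theorem explains neither observation. Upper bounds on the errors cannot rank the methods either. One needs the rates of the runs themselves.

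The closest results are due to Oymak, Recht and Soltanolkotabi [13]. Let $\bar x\in C$ and $Q=\{A\bar x\}$, let $A$ be standard Gaussian, and let $\delta$ be the statistical dimension of the tangent cone of $C$ at $\bar x$. Uniqueness of the solution has a phase transition at $m\approx\delta$ [3]. For $\gamma=0.99/(\sqrt m+\sqrt N)^2$, Theorems 2.3 and 2.5 of [13] place the rate of the CQ algorithm, up to lower-order terms, between
$$1-\gamma(\sqrt m+\sqrt\delta)^2\qquad\text{and}\qquad 1-\frac{0.3}{m+N}(\sqrt m-\sqrt\delta)^2.$$
These bounds do not require $C$ to be polyhedral. However, the corresponding iteration counts differ by an unbounded factor near the transition.

Local analyses of related methods [8, 15, 17] express the rate through a matrix attached to the active constraints. In a consistent SFP the gradient vanishes at the solution. Strict complementarity therefore fails in general, and $\bar x$ does not determine the face that carries the iterates. Another approach uses the smallest conic singular value of $A$. Gordon's inequality bounds it from below [2, 10], and the tightness of that bound was raised as a problem in [16]. But even its exact value describes only the slowest run, whose starting point is chosen adversarially after $A$ is known.

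This work treats the run from a prescribed point, such as $0$ or $A^TA\bar x$. We assume polyhedral sets, a unique solution and the step condition (S) of Section 3. We also set aside runs in which $P_Cx_n=\bar x$ for all large $n$; in the sparse recovery setting of Example 4.1 these have probability zero. Our results are as follows.

- For every $A$ with a rotation-invariant density, the law of the rate is dominated by twice that of a linear problem (Theorem 3.5).
- For Gaussian $A$ and $Q=\{A\bar x\}$, the CQ rate is $1-\gamma(\sqrt m-\sqrt\delta+O(1))^2$, with absolute constants in every dimension. Theorem 3.6 proves this and the version for polyhedral $Q$.
- For Gaussian $A$ and proportionally growing dimensions, Algorithm 1.1 has an explicit limiting rate. It is strictly slower than the CQ algorithm with $\gamma=\alpha\tau$ (Theorem 3.7 and Corollary 3.8).

The proof has three parts. First, a Rayleigh quotient decreases along the iteration, so the normalized error approaches nonlinear eigenvectors. This idea is familiar from homogeneous gradient flows [4] and cone-constrained power iterations [9]. Second, we count those eigenvectors face by face, in the manner of conic integral geometry [1, 12]. Third, we show that a run cannot settle on an unstable eigenvector. The usual saddle-avoidance theorem [11] does not apply here, because the iteration is nonsmooth, may collapse open sets, and starts at a prescribed point. We use the irreducibility of a characteristic polynomial instead.

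Section 2 collects facts on cones and Gaussian matrices. Section 3 proves the main results, and Section 4 compares them with the experiment in [7].

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, $d(\cdot,C)$ for the distance to $C$, $g$ for a standard Gaussian vector, and $\chi_k$ for a chi variable with $k$ degrees of freedom.

The projection onto a polyhedron is piecewise affine with finitely many pieces. If the polyhedron contains $0$, this projection agrees near $0$ with the projection onto the cone it generates. For a polyhedral cone $K$ with polar $K^\circ$, we have $I-P_K=P_{K^\circ}$. The tangent cone of $K^\circ$ at a point $u\in K^\circ$ has polar $K\cap u^\perp$. Hence
$$P_K(u+h)=P_{K\cap u^\perp}h\qquad\text{for }u\in K^\circ\text{ and all small }h. \tag{2}$$

For a face $F$ of $K$, put $W_F=F+(K^\circ\cap F^\perp)$. These closed cones cover the space and have disjoint interiors. On $W_F$, the map $P_K$ is the orthogonal projection onto $\operatorname{span}F$.

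**Definition 2.1.** [3, 12] *Put $v_F=\mathbb P(g\in W_F)$, and let $V_K$ be the dimension of the almost surely unique face with $g\in W_F$. The probabilities $\mathbb P(V_K=s)$ are the intrinsic volumes of $K$. The statistical dimension is $\delta(K)=\mathbb EV_K=\mathbb E\|P_Kg\|^2$.*

Given $V_K=s$, the variable $\|P_Kg\|$ has the law of $\chi_s$.

A 1-Lipschitz function $Y$ of a standard Gaussian vector satisfies
$$\operatorname{Var}Y\le1,\qquad \mathbb E\exp\big(\theta(Y-\mathbb EY)\big)\le\exp(\theta^2/2)\quad(\theta\in\mathbb R). \tag{3}$$
The Gaussian width of a compact set $T$ is $w(T)=\mathbb E\max_{u\in T}\langle g,u\rangle$. If $T$ is the set of unit vectors of a nonzero closed convex cone $K$, then $\sqrt{\delta(K)}-1\le w(T)\le\sqrt{\delta(K)}$; see [3].

**Lemma 2.2.** [10] *Let $G$ be a standard Gaussian $r\times N$ matrix. Then $\mathbb E\|G\|\le\sqrt r+\sqrt N$. For nonempty compact sets of unit vectors $T_1\subset\mathbb R^N$ and $T_2\subset\mathbb R^r$,*
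$$\mathbb E\min_{u\in T_1}\max_{y\in T_2}\langle y,Gu\rangle\ge w(T_2)-w(T_1).$$

The next lemma concerns the linear problems to which the SFP will be reduced. Its proof uses Gaussian bidiagonalization, as in Silverstein [14]. For $0<a<\min\{b,1\}$ and $\alpha,\kappa>0$, define
$$\Lambda=\min_{0\le\theta\le\pi/2}\Big\{\alpha\sin^2\theta+\kappa\big(\sqrt b-\sqrt a\cos\theta-\sqrt{1-a}\,\sin\theta\big)_+^2\Big\}. \tag{4}$$

**Lemma 2.3.**

(i) *For $r,s\ge1$, the smallest positive singular value of a standard Gaussian $r\times s$ matrix has mean at most $|\sqrt r-\sqrt s|+9$.*

(ii) *Let $G$ be standard Gaussian of size $r\times N$, where $N\to\infty$, $r/N\to b$, $s/N\to a$ and $\gamma N\to\kappa$. Then the smallest eigenvalue of $\operatorname{diag}(0_s,\alpha I_{N-s})+\gamma G^TG$ tends to $\Lambda$ in probability.*

*Proof.* (i) Assume $r\ge s$ and put $\eta=\sqrt r-\sqrt s$. By [14], the singular values have the law of those of an upper bidiagonal $s\times s$ matrix $B$ with independent entries $B_{jj}\sim\chi_{r-j+1}$ and $B_{j,j+1}\sim\chi_{s-j}$. Let $B_0$ have the entries $\sqrt r$ and $\sqrt s$ in these positions.

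Put $J=\lfloor\sqrt s\rfloor$. Let $x$ be the unit vector with entries proportional to $(-1)^j\sin(\pi j/(J+1))$ for $j\le J$, and zero afterwards. Then
$$\|B_0x\|^2\le r+s-2\sqrt{rs}\cos\frac{\pi}{J+1}\le\eta^2+\pi^2\sqrt{r/s}\le\eta^2+\pi^2(1+\eta)\le(\eta+5)^2.$$
If $0\le n-k\le\sqrt n$, then $\mathbb E(\chi_k-\sqrt n)^2\le\mathbb E(\chi_k^2-n)^2/n\le3$. Treating the two diagonals separately gives $\mathbb E\|(B-B_0)x\|\le2\sqrt3<4$, which proves (i).

(ii) Write $G=[G_1\ G_2]$, where $G_1$ has $s$ columns. Let $T_\theta$ consist of the vectors whose two blocks have norms $\cos\theta$ and $\sin\theta$. Put $\omega=\sqrt a\cos\theta+\sqrt{1-a}\sin\theta$. Lemma 2.2 and (3) give
$$N^{-1/2}\min_{x\in T_\theta}\|Gx\|\ge(\sqrt b-\omega)_+-o(1)$$
in probability. Since $\|G\|=O(\sqrt N)$, a finite net of angles makes this uniform in $\theta$. This proves the lower bound.

For the upper bound, let $\theta$ attain the minimum in (4). Then $\omega\le\sqrt b$, since otherwise a smaller angle would give a smaller value. Fix $J$ and a unit vector $y_1\in\mathbb R^r$. For $j\le J$, define successively:

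- $p_j$, the normalized component of $G_1^Ty_j$ orthogonal to $p_1,\dots,p_{j-1}$;
- $q_j$, the normalized component of $G_2^Ty_j$ orthogonal to $q_1,\dots,q_{j-1}$;
- $z_j=(\cos\theta\,p_j,\ \sin\theta\,q_j)$;
- $y_{j+1}$, the normalized component of $Gz_j$ orthogonal to $y_1,\dots,y_j$.

Given the products already computed, the block of $G$ between the orthogonal complements of the vectors already used is standard Gaussian. The three normalizing lengths therefore have the laws of $\chi_{s-j+1}$, $\chi_{N-s-j+1}$ and $\chi_{r-j}$. Also $\langle y_i,Gz_j\rangle=0$ for $i<j$. Thus
$$N^{-1/2}Gz_j=\omega y_j+\sqrt b\,y_{j+1}+o(1).$$
The vector $x=J^{-1/2}\sum_j(-1)^jz_j$ lies in $T_\theta$, and
$$\frac{\|Gx\|^2}{N}\to\frac{\omega^2+b+(J-1)(\sqrt b-\omega)^2}{J}$$
in probability. Letting $J\to\infty$ finishes the proof. □

## 3. Main Results

We work under the following assumptions.

- The point $\bar x\in\mathbb R^N$ and the polyhedra $C_0\subset\mathbb R^N$, $Q_0\subset\mathbb R^m$ are fixed, and both polyhedra contain $0$.
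- $C=\bar x+C_0$ and $Q=A\bar x+Q_0$.
- The random matrix $A$ has a density, and $O'AO$ has the law of $A$ for all orthogonal matrices $O,O'$.
- The entries of $x_0$ are fixed polynomials in the entries of $A$. Constant vectors and $A^TA\bar x$ are examples.
- The step sizes are positive deterministic constants, with $\alpha<1$.

Let $K=\operatorname{cone}C_0$ and $D=(\operatorname{cone}Q_0)^\circ$. These are the tangent cone of $C$ at $\bar x$ and the normal cone of $Q$ at $A\bar x$. If $Q$ is a singleton, then $D=\mathbb R^m$.

We treat the two methods together. In the *CQ case*, put $X=C_0$ and $\alpha=0$. In the *Mann case*, put $X=\mathbb R^N$ and $\gamma=\alpha\tau$. The errors $e_n=x_n-\bar x$ satisfy
$$e_{n+1}=P_X\big(e_n-\tfrac12\nabla f(e_n)\big),\qquad f(e)=\alpha\,d(e,C_0)^2+\gamma\,d(Ae,Q_0)^2. \tag{5}$$
Set $\ell=\alpha+\gamma\|A\|^2$ and $R(e)=f(e)/\|e\|^2$, so that $0\le R(e)\le\ell$.

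**Condition (S).** At least one of the following holds:

(a) $\ell<1$;

(b) $x_0\in C\setminus\{\bar x\}$ and $\ell+R(e_0)<2$, and in the Mann case also $R(e_0)<\alpha$.

Alternative (a) contains the range of [7] quoted in the introduction. Let $\mathcal E$ be the event that $\bar x$ is the only solution of (1), that (S) holds, and that $P_Cx_n\ne\bar x$ for infinitely many $n$.

The first lemma is deterministic.

**Lemma 3.1.** *Let $\{e_n\}$ satisfy (5), with $e_0\in X\setminus\{0\}$ and $\ell+R(e_0)<2$. Then no $e_n$ vanishes, $R(e_n)$ decreases to some $\lambda\in[0,1)$, and*
$$\|e_{n+1}-(1-\lambda)e_n\|=o(\|e_n\|). \tag{6}$$
*If $\bar x$ is the only solution of (1), then $\lambda>0$.*

*Proof.* Put $Le=(\sqrt\alpha\,e,\sqrt\gamma\,Ae)$ and $Z=\sqrt\alpha\,C_0\times\sqrt\gamma\,Q_0$. Then $f(e)=d(Le,Z)^2$ and $\|L\|^2=\ell$.

Suppose that $e=e_n\ne0$ and that $R=R(e)$ satisfies $\ell+R<2$. Since $R\le\ell$, the number $t=1-R$ lies in $(0,1]$. Put $y=Le-P_ZLe$ and $h=e_{n+1}-te$. Then $\|y\|^2=R\|e\|^2$ and $e_{n+1}=P_X(e-L^Ty)$. Testing the projection inequality at $te\in X$ gives
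$$\langle L^Ty-Re,h\rangle\le-\|h\|^2.$$
As $tP_ZLe\in Z$, we obtain
$$\begin{aligned}
f(e_{n+1})-R\|e_{n+1}\|^2&\le\|ty+Lh\|^2-R\|te+h\|^2\\
&=2t\langle L^Ty-Re,h\rangle+\|Lh\|^2-R\|h\|^2\\
&\le-(2-\ell-R)\|h\|^2.
\end{aligned}$$
If $e_{n+1}=0$, this forces $h=0$ and hence $te=0$, which is impossible. By induction, $R(e_n)$ is nonincreasing and
$$\big(2-\ell-R(e_0)\big)\big\|e_{n+1}-(1-R(e_n))e_n\big\|^2\le\big(R(e_n)-R(e_{n+1})\big)\|e_{n+1}\|^2.$$
The right side is $o(\|e_{n+1}\|^2)$. This gives first $\|e_{n+1}\|=O(\|e_n\|)$ and then (6).

Finally, let $f_0(e)=\alpha\,d(e,K)^2+\gamma\|P_DAe\|^2$. We have $f\ge f_0$, with equality near $0$. If the solution is unique, $f_0$ is positive on the unit vectors of $\operatorname{cone}X$. Its minimum there is a positive lower bound for $\lambda$. □

Near $0$, iteration (5) is given by the positively homogeneous map
$$\Phi_{K,D}(e)=\begin{cases}P_K(e-\gamma A^TP_DAe)&\text{in the CQ case},\\ (1-\alpha)e+\alpha P_Ke-\gamma A^TP_DAe&\text{in the Mann case}.\end{cases}$$

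A *cell* is a pair $c=(F,F')$ of faces of $K$ and $D$. Write $s=\dim F$ and $r=\dim F'$, and let $P,P'$ be the projections onto their spans. Define
$$\begin{array}{lll}
H_c=\gamma PA^TP'AP\ \text{ on }\operatorname{span}F,& S_c=I-\gamma A^TP'A&\text{in the CQ case},\\
H_c=\alpha(I-P)+\gamma A^TP'A\ \text{ on }\mathbb R^N,& S_c=I&\text{in the Mann case}.
\end{array}$$
A vector $u$ in the domain of $H_c$ *belongs to* $c$ if $S_cu\in W_F$ and $Au\in W_{F'}$. It belongs *strictly* if both points are interior.

If $u$ belongs to $c$, then $\Phi_{K,D}(u)=(I-H_c)u$. Conversely, suppose that $\Phi_{K,D}(u)=(1-\lambda)u$ with $\lambda<1$. Choosing first $F'$ and then $F$, we find a cell to which $u$ belongs, and $H_cu=\lambda u$.

We call an eigenvalue of $H_c$ *regular* if it is not in $\{0,\alpha\}$, and we use the same word for its eigenvectors. Part (i) of the next lemma is what allows a prescribed starting point.

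**Lemma 3.2.** *Fix a cell $c$ and a polynomial map $p$ from $\mathbb R^{m\times N}$ to the domain of $H_c$. The following hold for Lebesgue-almost every $A$.*

(i) *The regular eigenvalues are simple and different from $1$. The vector $p(A)$ is orthogonal either to all regular eigenvectors or to none.*

(ii) *For a regular eigenvector $v$, each of $PS_cv$, $(I-P)S_cv$, $P'Av$ and $(I-P')Av$ is nonzero, unless the projection in front is the zero map.*

(iii) *In the Mann case, if $H_cu=\alpha u$ with $u\neq0$, then $Pu=0$ and $P'Au=0$. If in addition $r,s\ge1$, then $H_c$ has an eigenvalue in $(0,\alpha)$.*

*Proof.* In suitable fixed orthonormal bases,
$$H_c=H(G)=\operatorname{diag}(0_s,\alpha I_\nu)+G^TG,$$
where $G=[G_1\ G_2]$ is an $r\times(s+\nu)$ block of $\sqrt\gamma A$. Here $\nu=0$ in the CQ case and $\nu=N-s$ in the Mann case. The equation $Hv=\mu v$ reads
$$\mu v_1=G_1^TGv,\qquad(\mu-\alpha)v_2=G_2^TGv. \tag{7}$$

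(i) Factor $\det(zI-H(G))=\prod_kq_k(z,G)$ into irreducible real polynomials, monic in $z$ and repeated according to multiplicity. We claim that all but at most one of the factors equal $z$ or $z-\alpha$.

The ordered eigenvalues of $H(\theta G)$ are continuous and nondecreasing in $\theta\ge0$. Each ordered root of $q_k(\cdot,\theta G)$ is a continuous selection from these finitely many functions, so it is also nondecreasing.

Let $\varphi_k(G)$ be the sum of the roots of $q_k(\cdot,G)$ minus the same sum at $G=0$. This is a nonnegative polynomial that vanishes at $0$ and grows at most quadratically. It is therefore a positive semidefinite quadratic form.

If $G$ has rank one, at most one eigenvalue of $H(\theta G)$, counted with multiplicity, exceeds $\alpha$. Letting $\theta\to\infty$ shows that at most one $\varphi_k(G)$ is positive. Thus
$$\varphi_k(yx^T)\,\varphi_l(yx^T)=0\qquad(k\ne l)$$
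identically in $x$ and $y$. A polynomial ring has no zero divisors, so all but at most one of the forms $\varphi_k$ vanish on every rank-one matrix. The zero set of a semidefinite form is a subspace, so these forms vanish identically. The roots of the corresponding factors are then constant along every ray from $G=0$. This proves the claim.

We have shown that
$$\det(zI-H)=z^i(z-\alpha)^jq(z,G), \tag{8}$$
where either $q=1$, or $q$ is irreducible and depends on $G$. In the first case there are no regular eigenvalues. In the second, Gauss's lemma shows that $q$ is irreducible over the field $\mathbb F$ of rational functions of $A$. Its discriminant and its values at $z=0,\alpha,1$ are then nonzero polynomials. For almost every $A$, the regular eigenvalues are thus the roots of $q$, and they are simple and different from $1$.

Put $\tilde p=H(H-\alpha I)p$. Since $H$ is diagonalizable for every real $A$, we have $q(H)\tilde p=0$. If $\tilde p$ vanishes identically, then $p(A)$ is orthogonal to all regular eigenvectors.

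Otherwise, $q$ is the minimal polynomial of the vector $\tilde p$ over $\mathbb F$. The vectors $H^k\tilde p$, $0\le k<\deg_zq$, are then independent over $\mathbb F$. One of their maximal minors is a nonzero polynomial, so they are independent for almost every $A$. Hence they span the sum of the regular eigenspaces. A regular eigenvector orthogonal to $p(A)$ would be orthogonal to all of them, which is impossible.

(ii) To prove a statement about null sets, we may take $A$ to be Gaussian. By (7), $Gv\ne0$, so $P'Av\ne0$. There are finitely many regular eigendirections, and the block $(I-P')A$ is independent of them. This settles $(I-P')Av$.

In the CQ case, $PS_cv=(1-\mu)v\neq0$ and $(I-P)S_cv=-\gamma(I-P)A^TP'Av$. The block $P'A(I-P)$ is independent of the nonzero vector $P'Av$, which gives the assertion.

In the Mann case, suppose that $s\ge1$ and $v_1=0$. By (7), $v_2$ is an eigenvector of $G_2^TG_2$ with nonzero eigenvalue, and $G_1^TG_2v_2=0$. Almost surely $G_2$ determines only finitely many such directions $v_2$. As $G_1$ is independent of $G_2$, this event has probability zero. The case $\nu\ge1$, $v_2=0$ is symmetric.

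(iii) If $\nu\le r$, take $G_1=0$ and $G_2$ injective. Then $\alpha$ is not an eigenvalue, so $j=0$ in (8). Hence $\alpha$ is not an eigenvalue for almost every $A$.

If $\nu>r$, then $G_2$ is onto for almost every $A$. For $\mu=\alpha$, equation (7) gives $Gu=0$ and then $u_1=0$. Moreover, $v\mapsto v_1$ maps $\ker G$ onto $\mathbb R^s$, and $\langle v,(H-\alpha I)v\rangle=-\alpha\|v_1\|^2$ on $\ker G$. So at least $s$ eigenvalues are smaller than $\alpha$. If $r,s\ge1$, then $\dim\ker H=\dim\ker G_1<s$ almost everywhere, so one of these eigenvalues is positive. □

Let $\mu_c$ be the smallest regular eigenvalue of $H_c$, with $\mu_c=\infty$ if there is none. By rotation invariance, its law depends only on $r$ and $s$. We write $\mu_{r,s}$ for this variable when $P$ and $P'$ project onto the first $s$ and $r$ coordinates.

**Lemma 3.3.** *Let $c=(F,F')$ be a cell. Almost surely, every regular eigenvector of $H_c$ that belongs to $c$ belongs strictly. For a Borel set $\mathcal B\subset(0,1)$, let $n_c(\mathcal B)$ be the number of unit eigenvectors for $\mu_c$ that belong to $c$ if $\mu_c\in\mathcal B$, and zero otherwise. Then*
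$$\mathbb E\,n_c(\mathcal B)=2v_Fv_{F'}\,\mathbb P(\mu_{r,s}\in\mathcal B).$$

*Proof.* Let $O$ and $O'$ be Haar distributed on the groups of orthogonal maps preserving $\operatorname{span}F$ and $\operatorname{span}F'$, with $O,O',A$ independent. The matrix $O'AO^T$ has the law of $A$. Replacing $A$ by it preserves the eigenvalues of $H_c$. It replaces an eigenvector $v$ by $Ov$, and the pair $(S_cv,Av)$ by $(OS_cv,O'Av)$.

Condition on $A$, and let $v$ be a regular unit eigenvector. By Lemma 3.2(ii), the components of the new pair in the nonzero spaces among $\operatorname{span}F$, $F^\perp$, $\operatorname{span}F'$ and $(F')^\perp$ do not vanish. Their directions are independent and uniform, just as for two independent Gaussian vectors.

Membership in $W_F\times W_{F'}$, or in its interior, depends only on these directions. Both events therefore have conditional probability $v_Fv_{F'}$. This proves strictness. The formula follows because a simple eigenvalue has two unit eigenvectors. □

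Lemmas 3.2 and 3.3 also apply when $K$ and $D$ are replaced by any of their faces $K'$ and $D'$. Every cell of $(K',D')$ is a cell of $(K,D)$, with the same matrix $H_c$.

**Lemma 3.4.** *Almost surely, the following holds for all faces $K'$ of $K$ and $D'$ of $D$. Let $\{e_n\}$ be an orbit of $\Phi_{K',D'}$ consisting of nonzero vectors and satisfying (6), with $\lambda\in(0,1)\setminus\{\alpha\}$. Then there is a cell $c$ of $(K',D')$ such that $e_n$ belongs to $c$ for all large $n$, and $e_n/\|e_n\|$ converges to an eigenvector of $H_c$ with eigenvalue $\lambda$.*

*Proof.* Put $u_n=e_n/\|e_n\|$. By (6), $u_{n+1}-u_n\to0$, and every cluster point $u$ satisfies $\Phi_{K',D'}(u)=(1-\lambda)u$. So $u$ is a regular eigenvector belonging to some cell. By Lemma 3.2(i), there are finitely many such unit vectors. Since $u_{n+1}-u_n\to0$, the sequence converges to one of them.

By Lemma 3.3, the limit belongs strictly to its cell $c=(F,F')$. Hence $S_ce_n\in W_F$ and $Ae_n\in W_{F'}$ for large $n$. In the CQ case this also gives $e_{n+1}\in\operatorname{span}F$. □

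We can now prove the main theorem. In its statement, $V_K$, $V_D$ and $A$ are independent.

**Theorem 3.5.** *Consider the CQ algorithm or Algorithm 1.1 under the assumptions of this section. On the event $\mathcal E$, the limit*
$$\lim_{n\to\infty}\frac{\|x_{n+1}-\bar x\|}{\|x_n-\bar x\|}=1-\lambda$$
*exists and lies in $(0,1)$. For every Borel set $\mathcal B\subset(0,1)$,*
$$\mathbb P(\mathcal E,\ \lambda\in\mathcal B)\le2\,\mathbb P\big(\mu_{V_D,V_K}\in\mathcal B\big). \tag{9}$$

*Proof.* On $\mathcal E$, Lemma 3.1 applies from $n=1$ under (S)(a), and from $n=0$ under (S)(b). This gives the limit. In particular $e_n\to0$, so a tail of $\{e_n\}$ is an orbit of $\Phi_{K,D}$.

The projections in (5) have finitely many affine pieces. Hence there is a fixed countable family of polynomial maps such that, for every $A$ and $n$, we have $e_n=p(A)$ for some member $p$. Apply Lemma 3.2(i) to every member and every cell, composing with $P$ in the CQ case. Almost surely we obtain:

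$(\ast)$ *If $e_n$ lies in the domain of $H_c$, it is orthogonal to all regular eigenvectors of $H_c$ or to none.*

We discard the null sets of Lemmas 3.2–3.4 and distinguish two cases.

*Case 1: $\lambda\ne\alpha$.* By Lemma 3.4, there is a cell $c$ with $e_{n+1}=(I-H_c)e_n$ for large $n$. The normalized errors converge to a regular eigenvector $u$ that belongs to $c$ and has eigenvalue $\lambda$.

For large $n$, the vector $e_n$ is not orthogonal to $u$. By $(\ast)$, it has a nonzero component along the eigenvector for $\mu_c\le\lambda$. Each later step multiplies this component by $1-\mu_c$, while $\|e_n\|^{1/n}\to1-\lambda$. Therefore $\lambda=\mu_c$. If $\lambda\in\mathcal B$, it follows that $n_c(\mathcal B)\ge1$.

*Case 2: $\lambda=\alpha$.* This can arise only in the Mann case, and then only with $\ell<1$. We show that it contradicts the definition of $\mathcal E$. Put $\hat e_n=(1-\alpha)^{-n}e_n$ and
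$$\phi(e)=\frac{f_0(e)-\alpha\|e\|^2}{2(1-\alpha)}=\frac{\gamma\|P_DAe\|^2-\alpha\|P_Ke\|^2}{2(1-\alpha)}.$$
For large $n$, we have $\hat e_{n+1}=\hat e_n-\nabla\phi(\hat e_n)$. Also $\phi(\hat e_n)\ge0$, because $R(e_n)\ge\alpha$.

The function $\phi$ is the sum of a concave function and a function whose gradient is Lipschitz with constant $\gamma\|A\|^2/(1-\alpha)<1$. Hence
$$\phi(\hat e_{n+1})\le\phi(\hat e_n)-\tfrac12\|\nabla\phi(\hat e_n)\|^2.$$
At every point, $\nabla\phi(e)=Me$ and $\phi(e)=\frac12\langle e,Me\rangle$ for one of finitely many symmetric matrices $M$. So $\phi$ is bounded above by a constant multiple of $\|\nabla\phi\|^2$. It follows that $\phi(\hat e_n)$ and $\nabla\phi(\hat e_n)$ decay geometrically, and that $\hat e_n$ converges geometrically to a vector $u$. Since $\|\hat e_{n+1}\|/\|\hat e_n\|\to1$, we have $u\neq0$.

Now $\Phi_{K,D}(u)=(1-\alpha)u$. Lemma 3.2(iii) gives $P_Ku=0$ and $P_DAu=0$, that is, $u\in K^\circ$ and $Au\in D^\circ$. Define
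$$K'=K\cap u^\perp,\qquad D'=D\cap(Au)^\perp,\qquad e_n'=e_n-(1-\alpha)^nu.$$
By (2) and homogeneity, for large $n$,
$$P_Ke_n=P_{K'}e_n',\qquad P_DAe_n=P_{D'}Ae_n'. \tag{10}$$
Thus a tail of $\{e_n'\}$ is an orbit of $\Phi_{K',D'}$. If this tail reaches $0$, then $P_Ke_n=0$ for all large $n$.

Otherwise, apply Lemma 3.1 with $K'$ and $(D')^\circ$ in place of $C_0$ and $Q_0$. It gives a rate $1-\lambda'$ for $\{e_n'\}$. The geometric convergence of $\hat e_n$ forces $\lambda'>\alpha$. By Lemma 3.4, $e_n'$ eventually belongs to one cell $c$ of $(K',D')$ and has a nonzero component along a regular eigenvector of $H_c$. In particular $r\ge1$.

For this cell, $Pu=0$ and $P'Au=0$, so $H_cu=\alpha u$. Consequently $e_{n+1}=(I-H_c)e_n$ for large $n$, and $e_n$ has the same regular components as $e_n'$. By $(\ast)$, none of these components vanishes. As $\|e_n\|=O((1-\alpha)^n)$, the matrix $H_c$ has no eigenvalue in $(0,\alpha)$. Lemma 3.2(iii) now gives $s=0$, and (10) again yields $P_Ke_n=0$ for all large $n$.

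In both situations $P_Cx_n=\bar x$ for all large $n$, which is excluded on $\mathcal E$. So Case 1 holds almost surely on $\mathcal E$. By Lemma 3.3,
$$\mathbb P(\mathcal E,\ \lambda\in\mathcal B)\le\sum_c\mathbb E\,n_c(\mathcal B)=2\sum_{F,F'}v_Fv_{F'}\,\mathbb P\big(\mu_{\dim F',\dim F}\in\mathcal B\big),$$
which is (9). □

The constant 2 cannot be reduced. Equality holds in (9) for the CQ algorithm with $N=1$, $C_0=[0,\infty)$, $Q_0=\{0\}$ and $x_0>\bar x$.

For Gaussian matrices, the right side of (9) can be estimated in every dimension.

**Theorem 3.6.** *In the setting of Theorem 3.5, let $A$ be standard Gaussian. Suppose that $C\ne\{\bar x\}$ and $\Delta:=\sqrt{\delta(D)}-\sqrt{\delta(K)}\ge1$. Then $\bar x$ is the only solution of (1) with probability at least $1-\exp(-(\Delta-1)^2/2)$. For the CQ algorithm and every $t\ge0$,*
$$\mathbb P\Big(\mathcal E,\ \big|\sqrt{\lambda/\gamma}-\Delta\big|>11+t\Big)\le5\exp(-t^2/6).$$

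*Proof.* Let $\sigma$ be the minimum of $\|P_DAu\|$ over the unit vectors $u\in K$. It is a 1-Lipschitz function of $A$, and Lemma 2.2 gives $\mathbb E\sigma\ge\Delta-1$. By (3),
$$\mathbb P(\sigma\le\Delta-1-t)\le\exp(-t^2/2).$$
The solution is unique when $\sigma>0$. On $\mathcal E$, the proof of Lemma 3.1 gives $\lambda\ge\gamma\sigma^2$. This proves the first assertion and bounds the lower tail.

For the upper tail, put $Y=\|P_Kg\|$ and $\xi_K=\mathbb E[Y\mid V_K]-\mathbb EY$. By (3) and Jensen's inequality, $\mathbb E\exp(\theta\xi_K)\le\exp(\theta^2/2)$. The variance bound in (3) shows that both $\sqrt{V_K}-\mathbb E[Y\mid V_K]$ and $\sqrt{\delta(K)}-\mathbb EY$ lie in $[0,1]$. Hence
$$\big|\sqrt{V_K}-\sqrt{\delta(K)}-\xi_K\big|\le1. \tag{11}$$
Define $\xi_D$ in the same way.

When $V_K,V_D\ge1$, the variable $\varsigma=\sqrt{\mu_{V_D,V_K}/\gamma}$ is the smallest positive singular value of a Gaussian $V_D\times V_K$ matrix. Let $\xi$ be its deviation from its conditional mean given $V_K,V_D$, and put $\xi=0$ if either dimension vanishes. When $V_K,V_D\ge1$, Lemma 2.3(i) and (11) give
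$$\varsigma\le\Delta+11+\xi+|\xi_D-\xi_K|.$$
Each of the variables $\xi\pm(\xi_D-\xi_K)$ has moment generating function at most $\exp(3\theta^2/2)$. Each therefore exceeds $t$ with probability at most $\exp(-t^2/6)$. By (9), the upper tail has probability at most $4\exp(-t^2/6)$. Adding the two tails finishes the proof. □

**Theorem 3.7.** *Consider a sequence of problems as in Theorem 3.5, with $A$ standard Gaussian, $\alpha$ fixed, $N\to\infty$ and*
$$\frac mN\to\beta,\qquad\frac{\delta(K)}N\to a,\qquad\frac{\delta(D)}N\to b,\qquad\gamma N\to\kappa>0,$$
*where $0<a<\min\{b,1\}$. Put $\ell_\infty=\alpha+\kappa(1+\sqrt\beta)^2$, and assume one of the following:*

(a) *$\ell_\infty<1$;*

(b) *$x_0\in C\setminus\{\bar x\}$ is deterministic and $\ell_\infty+\kappa\beta<2$, and in the Mann case also $\kappa\beta<\alpha$.*

*Let $\lambda_\infty=\kappa(\sqrt b-\sqrt a)^2$ for the CQ algorithm, and $\lambda_\infty=\Lambda$ for Algorithm 1.1. Then, for every $\varepsilon>0$, with probability tending to one, either $P_Cx_n=\bar x$ for all large $n$, or*
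$$\left|\lim_{n\to\infty}\frac{\|x_{n+1}-\bar x\|}{\|x_n-\bar x\|}-(1-\lambda_\infty)\right|<\varepsilon.$$

*Proof.* Lemma 2.2 and (3) give $\ell\le\ell_\infty+o(1)$ in probability. Under (b), we also have $R(e_0)\le\gamma\|Ae_0\|^2/\|e_0\|^2\to\kappa\beta$. So (S) holds with probability tending to one. Theorem 3.6 gives uniqueness of the solution and the assertion for the CQ algorithm.

In the Mann case, (11) shows that $V_K/N\to a$ and $V_D/N\to b$ in probability. For $r\ge s\ge1$, the smallest eigenvalue of $H_c$ is almost surely positive, and by Lemma 3.2(iii) it is not $\alpha$. It thus equals $\mu_c$. Lemma 2.3(ii) holds along every sequence with $r/N\to b$ and $s/N\to a$, so $\mu_{V_D,V_K}\to\Lambda$ in probability. Now apply (9). □

For the CQ algorithm with $\beta\le1$, we have $\kappa\beta\le\ell_\infty/4$. Alternative (b) therefore covers every limiting value of $\gamma\|A\|^2$ in $(0,8/5)$.

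**Corollary 3.8.** *The limits in Theorem 3.7 satisfy*
$$\frac{\kappa(\sqrt b-\sqrt a)^2}{1+\kappa(1-a)/\alpha}\le\Lambda<\kappa(\sqrt b-\sqrt a)^2,$$
*and the ratio of $\Lambda$ to the left side tends to $1$ as $b\downarrow a$. In particular, the limiting rate of Algorithm 1.1 is strictly slower than that of the CQ algorithm with $\gamma=\alpha\tau$.*

*Proof.* Put $\eta=\sqrt b-\sqrt a$. At $\theta=0$, the function in (4) equals $\kappa\eta^2$ and has a negative derivative. This gives the strict upper bound.

Replacing $\cos\theta$ by $1$ bounds the function below by $\alpha t^2+\kappa(\eta-t\sqrt{1-a})_+^2$, where $t=\sin\theta$. The minimum of this expression over $t\ge0$ is the stated lower bound, and it is attained at $t=O(\eta)$. For that choice, $\cos\theta=1-O(\eta^2)$, which proves the asymptotic equality. □

**Remark 3.9.** Two independent standard Gaussian operators can be stacked into one, with $Q_0=Q_1\times Q_2$. Then $\delta(D)$ is the sum of the statistical dimensions of the two normal cones. For $\bar x=0$ and $Q_1=Q_2$, this is the general split feasibility problem treated in [7]. Algorithm 1.1 then becomes Algorithm 3.3 of [7] with constant parameters, and the range allowed there implies $\ell<1$.

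## 4. Numerical examples

We first specialize the results to sparse recovery and then evaluate the formulas. No new simulations are reported.

**Example 4.1.** Let $\bar x$ have $k\ge2$ nonzero entries and let $A$ be standard Gaussian. Put
$$y=A\bar x,\qquad C=\{x:\|x\|_1\le\|\bar x\|_1\},\qquad Q=\{y\}.$$
Let $x_0$ be any fixed vector other than $\bar x$, or let $x_0=A^Ty$.

We check that, under (S), the event that $P_Cx_n=\bar x$ for all large $n$ has probability zero. Choose $h\ne0$ supported on the support of $\bar x$ and orthogonal to its sign vector. Then $\pm h\in K$, so $P_Cx=\bar x$ implies $\langle x-\bar x,h\rangle=0$.

In the Mann case with $n\ge1$, each of the polynomial maps representing $e_n$ has highest-degree part $(-\gamma)^n(A^TA)^ne_0$ or $(-\gamma)^n(A^TA)^{n+1}\bar x$, according to the choice of $x_0$. Its inner product with $h$ is a nonzero polynomial, as rank-one matrices show. Hence $P_Cx_n\ne\bar x$ almost surely. In the CQ case, the same argument applied to $e_0-\gamma A^TAe_0$ gives $x_1\ne\bar x$, and Lemma 3.1 covers the later iterates.

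Here $\delta(D)=m$. If $k/N\to\rho\in(0,1)$, then by [3]
$$\frac{\delta(K)}N\to\psi(\rho):=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g_1|-t)_+^2\big\},$$
where $g_1$ is standard normal. For $\beta>\psi(\rho)$ and steps as in Theorem 3.7, that theorem therefore applies with $a=\psi(\rho)$ and $b=\beta$, and without the exceptional alternative.

A run with rate $1-\lambda$ needs $(1+o(1))\log(1/\varepsilon)/|\log(1-\lambda)|$ iterations to reach accuracy $\varepsilon$, as $\varepsilon\to0$. For both methods, the limiting coefficient of $\log(1/\varepsilon)$ has exact order $(\beta-\psi(\rho))^{-2}$ near the phase transition.

**Example 4.2.** The experiment in [7, Example 4.2] has $N=1024$ and $m=512$. It uses $\gamma=1/(5\|A\|^2)$ for the CQ algorithm, and $\alpha=\mathrm e/6$, $\alpha\tau=5/(9\|A\|^2)$ for Algorithm 1.1. We replace $\|A\|$ by $\sqrt m+\sqrt N$. The Mann parameters give $\ell_\infty\approx1.009$. They fall just outside alternative (a) of Theorem 3.7, but satisfy (b) with $x_0=0$.

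| | $k=25$ | $k=50$ | $k=75$ | $k=100$ |
|---|---|---|---|---|
| $\psi(k/N)$ | 0.12 | 0.20 | 0.27 | 0.32 |
| $10^3\lambda_\infty$, CQ with the step of [7] | 8.9 | 4.6 | 2.5 | 1.3 |
| $10^3\lambda_\infty$, Algorithm 1.1 | 18.2 | 9.7 | 5.4 | 2.9 |
| $10^3\lambda_\infty$, CQ with $\gamma=\alpha\tau$ | 24.6 | 12.8 | 7.0 | 3.6 |
| Predicted iteration ratio, CQ to Mann, steps of [7] | 2.06 | 2.10 | 2.14 | 2.18 |
| Iteration ratio in [7, Table 2] | 2.25 | 2.08 | 2.06 | 2.29 |

Table 1: Rounded values of the formulas in Theorem 3.7.

The runs in [7] use noise, an approximate radius, another starting point and a finite tolerance, so the comparison is only indicative. The predicted and reported ratios nevertheless agree to within ten percent. In our model, the advantage of Algorithm 1.1 comes from its longer effective step. At equal steps, it needs about 1.3 times as many iterations as the CQ algorithm.

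## 5. Conclusion

For polyhedral split feasibility problems with a unique solution and an operator with a rotation-invariant density, we have reduced the rate of a prescribed, nonterminating run under condition (S) to a linear eigenvalue problem. The reduction costs only a factor 2 in probability. For Gaussian operators it gives the rates of the CQ and modified Mann algorithms and, in the proportional limit, decides which is faster at equal steps.

The rates are asymptotic in the iteration number, and we do not bound the time needed to approach them. The formulas do not cover nonpolyhedral sets, inconsistent data, or step sizes outside (S).

## References

[1] D. Amelunxen, P. Bürgisser, Probabilistic analysis of the Grassmann condition number, Found. Comput. Math. 15 (2015) 3–51.

[2] D. Amelunxen, M. Lotz, Gordon's inequality and condition numbers in conic optimization, arXiv:1408.3016.

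[3] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

[4] L. Bungert, M. Burger, Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type, J. Evol. Equ. 20 (2020) 1061–1092.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] P. Charoensawan, R. Suparatulatorn, A modified Mann algorithm for the general split problem of demicontractive operators, Results Nonlinear Anal. 5(3) (2022) 213–221.

[8] L. Demanet, X. Zhang, Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit, Math. Comp. 85 (2016) 209–238.

[9] Y. Deshpande, A. Montanari, E. Richard, Cone-constrained principal component analysis, Adv. Neural Inf. Process. Syst. 27 (2014).

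[10] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[11] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[12] M.B. McCoy, J.A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, Discrete Comput. Geom. 51 (2014) 926–963.

[13] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, IEEE Trans. Inform. Theory 64 (2018) 4129–4158. Theorem numbers refer to arXiv:1507.04793.

[14] J.W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab. 13 (1985) 1364–1368.

[15] S. Tao, D. Boley, S. Zhang, Local linear convergence of ISTA and FISTA on the LASSO problem, SIAM J. Optim. 26 (2016) 313–336.

[16] C. Thrampoulidis, B. Hassibi, Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values, arXiv:1503.07236.

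[17] T. Vu, R. Raich, On asymptotic linear convergence of projected gradient descent for constrained least squares, arXiv:2112.11760.
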